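# Sharp Generic Polyak-Łojasiewicz-Kurdyka Exponents at Local Minimizers of DC Programs with a Hölder Smooth Concave Part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F=f-g$ be a difference-of-convex (DC) function on $\mathbb R^n$, where $f$ is proper, closed and convex, and $g$ is finite and convex with a locally $\alpha$-Hölder gradient. No definability is assumed. We prove that, after almost every linear tilt and at every local minimizer, $F$ has the Polyak-Łojasiewicz-Kurdyka (PLK) exponent $(1+\alpha)/(4\alpha)$ if $\alpha>1/3$, and its difference-of-Moreau-envelope (DME) smoothing has the exponent $1/(2\alpha)$ if $\alpha>1/2$. For $n\ge2$, both exponents and both thresholds are sharp. For each $\alpha\in(0,1)$ we construct one pair $(f,g)$ for which every tilt has a global minimizer where no smaller exponents hold. At this minimizer the PLK property itself fails for $F$ if $\alpha<1/3$, and for the smoothing if $\alpha<1/2$. We also determine the generic rate of gradient descent on the smoothing for all $\alpha\in(0,1)$, including the range in which the PLK property can fail. For almost every tilt, every bounded run converges. If the limit of the proximal iterates is a local minimizer, they converge at the rate $O(k^{-\beta})$ for every $\beta<\alpha/(1-\alpha)$, and the number $\alpha/(1-\alpha)$ cannot be increased.

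**Keywords** Difference-of-convex problems · Difference-of-Moreau-envelope smoothing · Polyak-Łojasiewicz-Kurdyka exponent · Generic properties · Convergence rate

**Mathematics Subject Classification** 90C26 · 90C31 · 49J52 · 26B25

## 1 Introduction

Many nonconvex models in signal processing and statistics are solved as difference-of-convex (DC) problems [17],

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\tag{1}$$

where $f$ and $g$ are proper, closed and convex. Replacing each component by its Moreau envelope [9] gives the difference-of-Moreau-envelope (DME) model

$$\min_{s\in\mathbb R^n}F_\lambda(s):=e_\lambda f(s)-e_\lambda g(s),\qquad\lambda>0.\tag{2}$$

The function $F_\lambda$ has a Lipschitz gradient, and its critical points yield the stationary points of (1). Algorithms built on (2) and its variants are studied in [12, 19, 21]. Two potential functions, taken from [19] and [15], appear in the convergence analysis of DC methods:

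$$H_\lambda(x,s):=f(x)+\tfrac1{2\lambda}\|x-s\|^2-e_\lambda g(s),\qquad H(x,y):=f(x)-\langle x,y\rangle+g^*(y).\tag{3}$$

Convergence of the iterates is usually deduced from the Polyak-Łojasiewicz-Kurdyka (PLK) property of one of these functions, and the rate from its PLK exponent [1, 13].

Sun [20] showed that exponents in $[1/2,1)$ pass around the cycle $F\to H\to F_\lambda\to H_\lambda\to F$, under hypotheses that include local Lipschitz continuity of $\nabla g$. The same paper obtains the exponent $1/2$ under a nondegeneracy condition. It also obtains this exponent for a separable least squares model with a logarithmic penalty, after excluding finitely many values of each data coordinate.

Two questions arise from that work. What is the exponent of a general DC problem for typical data? And do $F$ and $F_\lambda$ still share it when $\nabla g$ is not Lipschitz, which is the situation that motivates the smoothing? We use the standard model of typical data. We consider the tilted functions

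$$F^v:=f^v-g,\qquad f^v:=f-\langle v,\cdot\rangle,$$

and ask what holds for almost every $v\in\mathbb R^n$. We write $F^v_\lambda$, $H^v_\lambda$ and $H^v$ for the functions in (2) and (3) built from $(f^v,g)$.

Known calculus rules for exponents rely on specific structure or on second-order information; see [11, 13, 14]. Generic regularity under tilts is well understood for semialgebraic problems [2, 6]. When $\nabla g$ is locally Lipschitz, Sard's theorem for Lipschitz maps gives $F^v$ the exponent $1/2$ for almost every $v$; we recall the argument in Remark 4.1. For general DC functions, Pavlica and Zajíček [16] and Fu, Pokorný and Rataj [8] bounded the size of the graph of the subdifferential. Such bounds concern the number of stationary points and give no PLK inequality. On the negative side, there are smooth convex functions without the PLK property [3, 4]. By the Lipschitz case just mentioned, almost every tilt repairs them.

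We answer both questions at local minimizers, in terms of the Hölder exponent $\alpha$ of $\nabla g$. The function $f$ is an arbitrary proper closed convex function, so convex constraints are allowed.

| Function | Exponent at local minimizers, for almost every $v$ | The PLK property can fail for every $v$ (when $n\ge2$) |
|---|---|---|
| $F^v$ | $\dfrac{1+\alpha}{4\alpha}$, if $\alpha>\frac13$ | if $\alpha<\frac13$ |
| $F^v_\lambda,\ H^v_\lambda,\ H^v$ | $\dfrac1{2\alpha}$, if $\alpha>\frac12$ | if $\alpha<\frac12$ |

The contributions of this paper are the following.

- We prove the exponents in the table (Theorem 4.1). The main tool is a covering lemma for approximate subdifferentials that works across all tolerances at once.
- For $n\ge2$ and each $\alpha\in(0,1)$, we construct a single DC function showing that the exponents and the thresholds are sharp (Theorem 4.2). Thus the equivalence in [20] does not extend to Hölder gradients, even for typical data. For $1/3<\alpha<1/2$, the objective can have an exponent at its minimizer for almost every tilt, while its smoothing lacks the PLK property there.
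- For $\alpha\in(0,1)$ and almost every tilt, we prove that bounded runs of gradient descent on (2) converge. The rate of convergence to a local minimizer is $O(k^{-\beta})$ for every $\beta<\alpha/(1-\alpha)$, and this limit is sharp (Theorems 5.1 and 5.2).

Section 2 collects notation and known facts. Section 3 studies approximate stationary points. Section 4 contains the results on exponents, and Section 5 those on gradient descent.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\bar B(x,r)$ for a closed ball and $|A|$ for Lebesgue measure. The limiting subdifferential is denoted by $\partial$; see [18]. Local minimizers are understood to have finite value. The letters $c$ and $C$ denote positive constants that may change from line to line.

For a proper closed convex function $\varphi$, let $\varphi^*$ be its conjugate, let $e_\lambda\varphi(s):=\min_x\{\varphi(x)+\|x-s\|^2/(2\lambda)\}$, and let $\operatorname{prox}_{\lambda\varphi}(s)$ be the minimizer. The Fenchel-Young gap is

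$$D_\varphi(x,y):=\varphi(x)+\varphi^*(y)-\langle x,y\rangle\ge0.$$

It is convex in $y$ and vanishes exactly when $y\in\partial\varphi(x)$. If $y\in\partial\varphi(x')$, then $D_\varphi(x,y)=\varphi(x)-\varphi(x')-\langle y,x-x'\rangle$. Moreover,

$$D_{\varphi_1+\varphi_2}(x,y_1+y_2)\le D_{\varphi_1}(x,y_1)+D_{\varphi_2}(x,y_2).\tag{4}$$

The following assumption is in force throughout.

**Assumption 2.1** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. The function $g:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla g$ is $\alpha$-Hölder on bounded sets, where $0<\alpha\le1$.

In particular, for $x,x'$ in a bounded set,

$$D_g(x,\nabla g(x'))\le C\|x-x'\|^{1+\alpha}.\tag{5}$$

**Fact 2.1** (See [20, Facts 2.1 and 2.2].) *Proximal mappings are nonexpansive, and $x=\operatorname{prox}_{\lambda\varphi}(s)$ if and only if $(s-x)/\lambda\in\partial\varphi(x)$. The gradient $\nabla F^v_\lambda=(\operatorname{prox}_{\lambda g}-\operatorname{prox}_{\lambda f^v})/\lambda$ is $1/\lambda$-Lipschitz.*

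We have $\partial F^v=\partial f^v-\nabla g$. Direct computation gives

$$H^v(x,y)=F^v(x)+D_g(x,y),\qquad\partial H^v(x,y)=(\partial f^v(x)-y)\times(\partial g^*(y)-x).\tag{6}$$

With $x'=\operatorname{prox}_{\lambda g}(s)$, so that $\nabla g(x')=(s-x')/\lambda$, it also gives

$$\begin{aligned}H^v_\lambda(x,s)&=F^v(x)+D_g(x,\nabla g(x'))+\tfrac1{2\lambda}\|x-x'\|^2,\\ \partial H^v_\lambda(x,s)&=\Big(\partial f^v(x)-\nabla g(x')-\tfrac{x'-x}\lambda\Big)\times\Big\{\tfrac{x'-x}\lambda\Big\}.\end{aligned}\tag{7}$$

If in addition $x=\operatorname{prox}_{\lambda f^v}(s)$, then

$$H^v_\lambda(x,s)=F^v_\lambda(s),\qquad\operatorname{dist}(0,\partial H^v_\lambda(x,s))=\|\nabla F^v_\lambda(s)\|.\tag{8}$$

We use two classical results from convexity.

**Fact 2.2**

(i) (Alexandrov; see [18, Theorem 13.51].) *A finite convex function on $\mathbb R^n$ has a second-order Taylor expansion at almost every point.*

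(ii) (John [10].) *If $Q\subset\mathbb R^n$ is compact and convex with nonempty interior, then there are a point $\zeta$ and an ellipsoid $E$ centered at the origin such that $\zeta+2E\subset Q\subset\zeta+2nE$.*

**Definition 2.1** A proper closed function $\Phi$ has the *PLK property* at $\bar z\in\operatorname{dom}\partial\Phi$ if there are $\varepsilon>0$ and a continuous concave function $\psi:[0,\varepsilon)\to[0,\infty)$, of class $C^1$ with $\psi'>0$ on $(0,\varepsilon)$ and with $\psi(0)=0$, such that

$$\psi'(\Phi(z)-\Phi(\bar z))\operatorname{dist}(0,\partial\Phi(z))\ge1$$

whenever $\|z-\bar z\|<\varepsilon$ and $0<\Phi(z)-\Phi(\bar z)<\varepsilon$. It has the *PLK exponent* $\theta\in[0,1)$ at $\bar z$ if one can take $\psi(\tau)=C\tau^{1-\theta}$.

## 3 Approximate Stationary Points of Tilted DC Functions

In this section we measure stationarity by a Fenchel-Young gap. The two estimates obtained here, Propositions 3.1 and 3.2, imply all the upper bounds of the paper. Put

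$$\hat f:=f+\tfrac12\|\cdot\|^2,\qquad\hat g:=g+\tfrac12\|\cdot\|^2,\qquad h:=\hat f+\hat g,\qquad\kappa:=\frac\alpha{1+\alpha}\le\frac12 .$$

**Definition 3.1** Let $t>0$. A point $x$ is *$t$-stationary for $v$* if there is $z$ with $v+z\in\partial\hat f(x)$ and $D_{\hat g}(x,z)\le t$.

**Lemma 3.1** *If $e\in\partial f^v(x)-\nabla g(x')$, then $x$ is $t$-stationary for $v$ for every positive $t\ge D_g(x,\nabla g(x'))+\frac12\|e\|^2$.*

*Proof* Take $z=\nabla g(x')+(x+e)$. Then $v+z\in\partial f(x)+x=\partial\hat f(x)$, and (4) gives the bound on $D_{\hat g}(x,z)$. □

Since $h$ is $2$-strongly convex, $h^*$ is finite and $X:=\nabla h^*$ is $\frac12$-Lipschitz. Define the continuous maps

$$Z(\xi):=\nabla\hat g(X(\xi)),\qquad\Psi(\xi):=\xi-2Z(\xi).$$

From $\partial h=\partial\hat f+\nabla\hat g$ we get $\xi-Z(\xi)\in\partial\hat f(X(\xi))$. Thus $\xi\mapsto(X(\xi),\Psi(\xi))$ parametrizes the graph of $\partial F$, with inverse $(x,w)\mapsto w+2\nabla\hat g(x)$. For $x\in\operatorname{dom}f$ and $w=\Psi(\xi)$, expanding the gaps at $X(\xi)$ gives

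$$\begin{aligned}D_{\hat f}(x,\xi-Z(\xi))+D_{\hat g}(x,Z(\xi))&=D_h(x,\xi),\\ D_{\hat f}(x,\xi-Z(\xi))-D_{\hat g}(x,Z(\xi))&=F^w(x)-F^w(X(\xi)).\end{aligned}\tag{9}$$

### 3.1 A Covering Lemma

Fix an integer $R\ge1$. There is a constant $L$ such that

$$\|z-\nabla\hat g(x)\|\le Lt^\kappa\qquad\text{whenever }\|x\|\le R,\ \ 0<t\le1,\ \ D_{\hat g}(x,z)\le t.\tag{10}$$

Indeed, for $\|d\|\le1$ we have

$$\langle z-\nabla\hat g(x),d\rangle\le t+\hat g(x+d)-\hat g(x)-\langle\nabla\hat g(x),d\rangle\le t+C\|d\|^{1+\alpha},$$

and it suffices to maximize over $\|d\|=t^{1/(1+\alpha)}$.

Call $(x,v,t)$ an *$R$-triple* if $\|x\|\le R$, $\|v\|\le R$, $t\in\{1,\frac12,\frac14,\dots\}$, and $x$ is $t$-stationary for $v$. For each $R$-triple, fix one $z$ as in Definition 3.1 and put $\xi_0:=v+z+\nabla\hat g(x)\in\partial h(x)$. The *cell* of the triple is

$$Q:=\{\xi:\ D_h(x,\xi)\le t,\ \ \|\xi-\xi_0\|\le Lt^\kappa\}.$$

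It is compact and convex. It contains a neighborhood of $\xi_0$, because $D_h(x,\cdot)$ is continuous and vanishes at $\xi_0$. By (10),

$$Q\subset\bar B\big(v+2\nabla\hat g(x),\,2Lt^\kappa\big).\tag{11}$$

Hence the cells of all $R$-triples lie in one ball $\Omega_R$.

Choose $\zeta$ and $E$ for $Q$ as in Fact 2.2(ii), and call $\zeta+E$ the *core* of the triple. Then $Q-Q\subset4nE$, and $\xi+E\subset Q$ for every $\xi$ in the core.

**Lemma 3.2** *Let $(x,v,t)$ be an $R$-triple, let $\xi$ belong to its cell $Q$, and put $w=\Psi(\xi)$.*

(i) *We have $|F^w(x)-F^w(X(\xi))|\le t$, $\ v-w\in8nE$, and $\|v-w\|\le4Lt^\kappa$.*

(ii) *If $\xi$ belongs to the core, then $|\langle\eta,X(\xi)-x\rangle|\le t$ for all $\eta\in E$.*

*Proof* (i) The two gaps on the left of (9) are nonnegative, and their sum is at most $t$. This proves the first claim and shows that $D_{\hat g}(x,Z(\xi))\le t$.

Put $y=v+z\in\partial\hat f(x)$. By (4) and (10), both $y+z$ and $y+Z(\xi)$ belong to $Q$. Therefore

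$$v-w=\big[(y+Z(\xi))-\xi\big]+\big[(y+Z(\xi))-(y+z)\big]\in2(Q-Q),$$

which gives the other two claims.

(ii) The convex function $D_h(x,\cdot)$ takes values in $[0,t]$ on $\xi+E$, and its gradient at $\xi$ is $X(\xi)-x$. Apply the gradient inequality at $\xi\pm\eta$. □

The next lemma is related to the cap covering argument of Ewald, Larman and Rogers [7], which underlies [8, 16]. It is also related to the covering theorems for sections of convex functions in [5]. No doubling condition is needed here.

**Lemma 3.3** (Covering lemma) *Let $c_n:=74n^2$. Let $\mathcal T$ be a family of $R$-triples whose cells lie in a measurable set $O$. Then $\mathcal T$ has a countable subfamily $(x_i,v_i,t_i)$, with ellipsoids $E_i$, such that $\sum_i|E_i|\le|O|$ and every $(x,v,t)\in\mathcal T$ satisfies, for some $i$,*

$$v\in v_i+c_nE_i\qquad\text{and}\qquad|F^v(x)-F^v(x_i)|\le c_nt_i.\tag{12}$$

*Proof* For $t=1,\frac12,\frac14,\dots$ in turn, select a maximal family of triples with this value of $t$ whose cores are disjoint from each other and from all cores selected earlier. The selected cores are disjoint subsets of $O$ with nonempty interior. Hence there are countably many, and $\sum_i|E_i|\le|O|$.

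Let $(x,v,t)\in\mathcal T$ have cell $Q$ and ellipsoid $E$. By maximality, its core shares a point $\xi$ with the core of a selected triple for which $t_i\ge t$. We claim that

$$E\subset8nE_i.\tag{13}$$

Let $\eta\in E$. Then $\xi\pm\eta\in Q$, and so $\|\eta\|\le Lt^\kappa$. The nonnegative functions $\phi=D_h(x,\cdot)$ and $\phi_i=D_h(x_i,\cdot)$ differ by an affine function. Their second differences therefore agree, and

$$\phi_i(\xi+\eta)+\phi_i(\xi-\eta)=2\phi_i(\xi)+\phi(\xi+\eta)+\phi(\xi-\eta)-2\phi(\xi)\le4t_i.$$

Let $\xi_{0,i}$ be the point used to define the cell $Q_i$. We have $\phi_i(\xi_{0,i})=0$ and $\|\xi\pm\eta-\xi_{0,i}\|\le2Lt_i^\kappa$. By convexity, both points $\xi_{0,i}+\frac14(\xi\pm\eta-\xi_{0,i})$ belong to $Q_i$. Their difference $\eta/2$ thus lies in $4nE_i$, which proves (13).

Put $w=\Psi(\xi)$. Lemma 3.2(i) and (13) give $v-w\in8nE\subset64n^2E_i$ and $v_i-w\in8nE_i$. This proves the first part of (12). For the second part, write

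$$F^v(x)-F^v(x_i)=F^w(x)-F^w(x_i)-\langle v-w,x-X(\xi)\rangle-\langle v-w,X(\xi)-x_i\rangle.$$

By Lemma 3.2, the absolute value of the right side is at most $t+t_i+8nt+64n^2t_i\le c_nt_i$. □

### 3.2 Two Estimates for Almost Every Tilt

Part (i) of the next proposition is a known consequence of Alexandrov's theorem; compare [2]. The new assertion is part (ii).

**Proposition 3.1** *For almost every $v$, each local minimizer $\bar x$ of $F^v$ admits constants $c,C,\varepsilon>0$ such that the following hold whenever $\|x-\bar x\|\le\varepsilon$.*

(i) *$F^v(x)-F^v(\bar x)\ge c\|x-\bar x\|^2$.*

(ii) *If $0<t\le\varepsilon$ and $x$ is $t$-stationary for $v$, then $F^v(x)-F^v(\bar x)\le Ct^{2\kappa}$.*

*Proof* We first define the exceptional set. Let $B$ be a closed ball with rational center and radius that meets $\operatorname{dom}f$. Put

$$G_B(w):=-\min_{x\in B}F^w(x),\qquad Y_B:=\{\xi:\ X(\xi)\in B,\ \ F^{\Psi(\xi)}(X(\xi))=-G_B(\Psi(\xi))\}.$$

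The function $G_B$ is finite, convex and globally Lipschitz. The set $Y_B$ is closed, since

$$F(X(\xi))=\langle\xi,X(\xi)\rangle-h^*(\xi)-2\hat g(X(\xi))$$

is continuous in $\xi$.

For integers $R,l\ge1$, let $O_l:=\{\xi\in\Omega_R:0<\operatorname{dist}(\xi,Y_B)<1/l\}$. These bounded sets decrease to the empty set, so $|O_l|\to0$. Let $V_l$ be the set of all $v$ that occur in an $R$-triple whose cell lies in $O_l$. By Lemma 3.3, the outer measure of $V_l$ is at most $c_n^n|O_l|$. Hence $\bigcap_lV_l$ is a null set.

We exclude these null sets for all $B$ and $R$. We also exclude the points at which some $G_B$ has no second-order expansion.

Now let $v$ be a remaining tilt and let $\bar x$ be a local minimizer of $F^v$. Choose $B$ so that $\bar x$ lies in its interior and minimizes $F^v$ over $B$. Choose an integer $R>\max\{\|\bar x\|,\|v\|\}$. For $x\in B$, write $\Delta:=F^v(x)-F^v(\bar x)$.

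(i) We have $\bar x\in\partial G_B(v)$. Since $G_B$ has a second-order expansion at $v$ and is globally Lipschitz, there is $M>0$ with

$$G_B(w)\le G_B(v)+\langle\bar x,w-v\rangle+M\|w-v\|^2\qquad\text{for all }w.$$

Together with $F^w(x)\ge-G_B(w)$, this gives $\Delta\ge\langle w-v,x-\bar x\rangle-M\|w-v\|^2$. Maximizing over $w$ yields

$$\|x-\bar x\|^2\le4M\Delta.\tag{14}$$

(ii) The point $\bar\xi:=v+2\nabla\hat g(\bar x)$ satisfies $X(\bar\xi)=\bar x$ and $\Psi(\bar\xi)=v$, so it belongs to $Y_B$. Choose $l$ with $v\notin V_l$.

After increasing $t$ by a factor of at most $2$, we may assume that $(x,v,t)$ is an $R$-triple. If $\varepsilon$ is small, (11) shows that its cell lies within distance less than $1/l$ of $\bar\xi$. The cell is not contained in $O_l$, so it contains a point $\xi\in Y_B$. With $w=\Psi(\xi)$, Lemma 3.2(i) and the definition of $Y_B$ give

$$F^w(x)\le F^w(X(\xi))+t\le F^w(\bar x)+t.$$

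Using Lemma 3.2(i) again, together with (14), we obtain

$$\Delta\le t+\langle w-v,x-\bar x\rangle\le t+8Lt^\kappa\sqrt{M\Delta}\le t+\tfrac12\Delta+32L^2Mt^{2\kappa}.$$

Since $\Delta$ is finite and $t\le t^{2\kappa}$, the claim follows. □

The second estimate bounds the set of near-critical values, in the spirit of Yomdin's quantitative Sard theorem [22]. It is used only in Section 5.

**Proposition 3.2** *For almost every $v$ and every $R$, there is $C$ such that, for all integers $l\ge1$, the set*

$$\{F^v(x):\ \|x\|\le R,\ x\text{ is }2^{-l}\text{-stationary for }v\}$$

*is covered by at most $Cl^2$ intervals of length $2c_n2^{-l}$.*

*Proof* It suffices to treat integers $R$ and tilts with $\|v\|\le R$. Apply Lemma 3.3 to all $R$-triples with $t=2^{-l}$, taking $O=\Omega_R$. Let $N_l(v)$ be the number of indices $i$ with $v\in v_i+c_nE_i$. By (12), the set in question is covered by $N_l(v)$ intervals of the required length. Moreover, $\int N_l\le c_n^n|\Omega_R|$. Thus $\sum_ll^{-2}N_l$ is integrable, and hence finite almost everywhere. □

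## 4 The Generic PLK Exponents of DC Functions and Their DME Functions

We state the two main theorems and their combined consequence, and then give the proofs. To a local minimizer $\bar x$ of $F^v$ and a parameter $\lambda>0$ we associate the points $\bar y:=\nabla g(\bar x)$ and $\bar s:=\bar x+\lambda\bar y$, and the three pairs

$$(\Phi,\bar z)=(F^v_\lambda,\bar s),\qquad(H^v_\lambda,(\bar x,\bar s)),\qquad(H^v,(\bar x,\bar y)).\tag{15}$$

Both proximal mappings send $\bar s$ to $\bar x$. In each case $0\in\partial\Phi(\bar z)$ and $\Phi(\bar z)=F^v(\bar x)$.

**Theorem 4.1** (Generic exponents) *Under Assumption 2.1, the following holds for almost every $v\in\mathbb R^n$. For every local minimizer $\bar x$ of $F^v$ and every $\lambda>0$, there are $C,\varepsilon>0$ such that*

$$\Phi(z)-\Phi(\bar z)\le C\operatorname{dist}(0,\partial\Phi(z))^\sigma\quad\text{if }\|z-\bar z\|\le\varepsilon\text{ and }\operatorname{dist}(0,\partial\Phi(z))\le\varepsilon,\tag{16}$$

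*in each of the following cases.*

(i) *$(\Phi,\bar z)=(F^v,\bar x)$ and $\sigma=\frac{4\alpha}{1+\alpha}$. In particular, if $\alpha>\frac13$, then $F^v$ has the PLK exponent $\frac{1+\alpha}{4\alpha}$ at $\bar x$.*

(ii) *$(\Phi,\bar z)$ is a pair in (15) and $\sigma=2\alpha$. In particular, if $\alpha>\frac12$, then $\Phi$ has the PLK exponent $\frac1{2\alpha}$ at $\bar z$.*

The second theorem shows that neither exponent can be lowered, even if $f$ is as smooth as $g$. Its lower bounds hold for every tilt.

**Theorem 4.2** (Sharpness) *Let $n\ge2$ and $0<\alpha<1$. There are convex functions $f,g:\mathbb R^n\to\mathbb R$, with gradients that are $\alpha$-Hölder on bounded sets, with the following properties. For every $v\in\mathbb R^n$, the function $F^v$ is level-bounded and has a global minimizer $\bar x$, which is the only one for almost every $v$, such that:*

(i) *$F^v$ has no PLK exponent smaller than $\frac{1+\alpha}{4\alpha}$ at $\bar x$. If $\alpha<\frac13$, it does not have the PLK property at $\bar x$.*

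(ii) *For every $\lambda>0$ and each pair in (15), $\Phi$ has no PLK exponent smaller than $\frac1{2\alpha}$ at $\bar z$. If $\alpha<\frac12$, it does not have the PLK property at $\bar z$.*

**Corollary 4.1** *For the functions in Theorem 4.2, almost every $v$ and every $\lambda>0$, the following hold at the global minimizer $\bar x$.*

(i) *If $\frac12<\alpha<1$, the smallest PLK exponents of $F^v$ at $\bar x$ and of $F^v_\lambda$ at $\bar s$ are the distinct numbers $\frac{1+\alpha}{4\alpha}$ and $\frac1{2\alpha}$.*

(ii) *If $\frac13<\alpha<\frac12$, then $F^v$ has a PLK exponent at $\bar x$, while $F^v_\lambda$ does not have the PLK property at $\bar s$.*

The corollary is immediate from the two theorems.

### 4.1 The Upper Bounds

*Proof of Theorem 4.1* Let $v$ satisfy Proposition 3.1, and write $\rho=\operatorname{dist}(0,\partial\Phi(z))$. Part (ii) of that proposition also covers the case $\rho=0$ below, by letting $t\downarrow0$.

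(i) Lemma 3.1 with $x'=x$ shows that $x$ is $t$-stationary for every positive $t\ge\rho^2/2$. Hence $F^v(x)-F^v(\bar x)\le C\rho^{4\kappa}$, which is (16).

(ii) Consider first $\Phi=H^v$ or $\Phi=H^v_\lambda$, and let $x$ be the first component of $z$. By (6) and (7), there are $x'$ and $e\in\partial f^v(x)-\nabla g(x')$ such that

$$\|x-x'\|+\|e\|\le C\rho,\qquad\Phi(z)\le F^v(x)+D_g(x,\nabla g(x'))+C\rho^2.$$

For $H^v$ we use here that $x'\in\partial g^*(y)$ means $y=\nabla g(x')$. By (5) and Lemma 3.1, the point $x$ is $t$-stationary for every positive $t\ge C\rho^{1+\alpha}$. Since $2\kappa(1+\alpha)=2\alpha\le1+\alpha$, Proposition 3.1(ii) gives

$$\Phi(z)-\Phi(\bar z)\le C\rho^{2\alpha}+C\rho^{1+\alpha}\le C\rho^{2\alpha}.$$

The case $\Phi=F^v_\lambda$ follows from (8) and the continuity of $\operatorname{prox}_{\lambda f^v}$.

Finally, suppose that $\sigma>1$. Points with $\rho>\varepsilon$ and $0<\Phi(z)-\Phi(\bar z)<1$ satisfy the inequality in (16) with the constant $\varepsilon^{-\sigma}$. Thus $\Phi$ has the PLK exponent $1/\sigma$ at $\bar z$. □

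### 4.2 The Extremal Example

Fix $0<\alpha<1$. We start from a separable convex function of $(p,q)\in\mathbb R^2$ whose curvature in $q$ is carried by a Cantor set. On thin vertical strips we then add nonnegative bumps that cancel the partial derivative in $q$. The bumps leave the minimum value unchanged, but they create points where the gradient is very small compared with the excess value.

**A Cantor function.** Put $m_0=1$, $m_j=2^{-j!}$ for $j\ge1$, and $\delta_j=m_j^{1/\alpha}$. The intervals of level $0$ are $[i,i+1]$, $i\in\mathbb Z$. For $j\ge1$, divide each interval of level $j-1$ into $m_{j-1}/m_j$ equal parts. These parts have length

$$\ell_j=m_j\,m_{j-1}^{1/\alpha-1}>\delta_j.$$

The intervals of level $j$ are the closed intervals of length $\delta_j$ concentric with these parts. Let $A_j$ be their union. Consecutive intervals of level $j$ are separated by gaps of length at least

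$$r_j:=\ell_j-\delta_j=m_j^{1+o(1)}\qquad(j\to\infty).\tag{17}$$

Let $U_j(q):=\int_0^q(m_j/\delta_j)\mathbf 1_{A_j}$. For $i\ge j$, the function $U_i$ increases by $m_j$ across each interval of level $j$ and is constant on the gaps between them. Hence $U_j$ converges uniformly to a continuous, odd, nondecreasing function $U$. It maps the intervals of level $j$, in order, onto the intervals $[im_j,(i+1)m_j]$, $i\in\mathbb Z$. Its graph over each interval of level $j$ is symmetric about its midpoint.

On any interval of length $d\le1$,

$$\text{each of the functions }U_j\text{ and }U\text{ increases by at most }3d^\alpha.\tag{18}$$

To see this, choose $i\ge1$ with $\delta_i<d\le\delta_{i-1}$. If $j<i$, the increase of $U_j$ is at most $d\delta_j^{\alpha-1}\le d^\alpha$. If $j\ge i$, note that the interval meets at most $d/\ell_i+2$ intervals of level $i$. The increase is then at most $d\delta_{i-1}^{\alpha-1}+2\delta_i^\alpha\le3d^\alpha$.

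Define the convex functions $b(q):=\int_0^qU$ and $b_j(q):=\int_0^qU_j$.

**Lemma 4.1** *Let $\nu\in\mathbb R$, and let $\bar q$ be the largest minimizer of $b(q)-\nu q$. For $j\ge1$, let $u_j\in m_j\mathbb Z$ satisfy $m_j\le u_j-\nu<2m_j$. Let $I_j=[q_j,q_j+\delta_j]$ be the interval of level $j$ that $U$ maps onto $[u_j,u_j+m_j]$. Then $q_j\to\bar q$, and every $q\in I_j$ satisfies*

$$q-\bar q\ge r_j,\qquad b(q)-\nu q\ge b(\bar q)-\nu\bar q+r_jm_j.\tag{19}$$

*Proof* On $[q_j-r_j,q_j]$ we have $U=u_j\ge\nu+m_j$. This interval therefore lies to the right of $\bar q$, and integrating $U-\nu$ gives (19). For every $\varepsilon>0$ we have $U(\bar q+\varepsilon)>\nu$, so $I_j\subset(\bar q,\bar q+\varepsilon)$ for large $j$. □

**The bumps.** For $j\ge1$ put

$$w_j(q):=\int_0^q3m_j\sin\big(2\pi U(\tau)/m_j\big)\,d\tau.$$

The integrand vanishes outside $A_j$. On each interval of level $j$ it is odd about the midpoint and nonnegative on the left half. Consequently,

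$$0\le w_j\le3m_j\delta_j,\qquad|w_j'|\le3m_j\mathbf 1_{A_j},\qquad|w_j''|\le6\pi b'',\tag{20}$$

where the last inequality is between measures.

**The strips.** Put

$$d_j:=(2^jm_j\delta_j)^{1/2},\qquad\rho_j:=2^jd_j=m_j^{\frac{1+\alpha}{2\alpha}+o(1)}.\tag{21}$$

Choose pairwise disjoint translates $\Lambda_j$ of the lattices $\rho_j\mathbb Z$, $j\ge1$. This is possible because each new shift has to avoid only countably many values.

Consider the strictly increasing function on $\mathbb R$ obtained from the identity by inserting a jump of size $d_j$ at every point of $\Lambda_j$, for all $j$. It is finite because $\sum_jd_j(1+1/\rho_j)<\infty$. Let $a'$ be its continuous nondecreasing inverse, and let $a$ be a primitive of $a'$. Then $a$ is convex, and $a'$ is $1$-Lipschitz and onto. For each $u\in\Lambda_j$, the set $\{a'=u\}$ is an interval of length $d_j$.

Let $P_j$ be the union of the interiors of these intervals over $u\in\Lambda_j$. The sets $P_j$ are pairwise disjoint. Fix a smooth function with values in $[0,1]$ that has compact support in $(0,1)$ and equals $1$ near $1/2$. Let $\chi_j$ be a rescaled copy of it on each component of $P_j$, and zero elsewhere. For an absolute constant $c_0$,

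$$0\le\chi_j\le\mathbf 1_{P_j},\qquad|\chi_j'|\le c_0d_j^{-1}\mathbf 1_{P_j},\qquad|\chi_j''|\le c_0d_j^{-2}\mathbf 1_{P_j}.\tag{22}$$

Our example is

$$F(p,q):=a(p)+b(q)+W(p,q),\qquad W(p,q):=\sum_{j\ge1}\chi_j(p)w_j(q)\ge0.\tag{23}$$

**Lemma 4.2** *For a sufficiently large constant $K\ge2$, the functions*

$$g(p,q):=K\Big(\tfrac12p^2+b(q)+\sum_{j\ge1}2^{-j}b_j(q)\Big),\qquad f:=F+g$$

*are convex and differentiable, and their gradients are $\alpha$-Hölder on bounded sets.*

*Proof* The claim for $g$ follows from (18). The distributional second derivative of $\chi_jw_j$ in a direction $(\eta_1,\eta_2)$ is the measure

$$\chi_j''w_j\,\eta_1^2+2\chi_j'w_j'\,\eta_1\eta_2+\chi_jw_j''\,\eta_2^2.$$

By (21), we have $m_j\delta_j/d_j^2=2^{-j}$ and $(m_j/d_j)^2\mathbf 1_{A_j}=2^{-j}b_j''$. In particular,

$$2\frac{m_j}{d_j}\mathbf 1_{P_j}(p)\mathbf 1_{A_j}(q)|\eta_1\eta_2|\le\mathbf 1_{P_j}(p)\,\eta_1^2+2^{-j}b_j''(q)\,\eta_2^2.$$

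Using (20) and (22), the absolute value of the second derivative is therefore at most

$$6c_0\mathbf 1_{P_j}(p)\,\eta_1^2+\big(3c_02^{-j}b_j''(q)+6\pi\mathbf 1_{P_j}(p)b''(q)\big)\eta_2^2.$$

The sets $P_j$ are disjoint, so the sum of these bounds is at most a constant times the second derivative of $g/K$. The series for $W$ converges uniformly, and $0\le a''\le1$. Hence $g+F$ and $g-F$ are both convex when $K$ is large.

Thus $f$ and $2g-f$ are convex and have a differentiable sum. It follows that $f$ is differentiable and that, on bounded sets,

$$0\le f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le2D_g(x+d,\nabla g(x))\le C\|d\|^{1+\alpha}.$$

For $\|e\|=\|d\|$, convexity now gives

$$\langle\nabla f(x+d)-\nabla f(x),e\rangle\le f(x+d+e)-f(x)-\langle\nabla f(x),d+e\rangle\le C\|d\|^{1+\alpha}.$$

Maximizing over $e$ proves the Hölder estimate. □

*Proof of Theorem 4.2* We treat $n=2$. For $n>2$, add $\frac12\sum_{i>2}x_i^2$ to $f$ and set $x_i=v_i$ for $i>2$ in the points $\bar x$, $z_j$, $x_j$ and $x_j'$ below.

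We use the following test. Suppose that $z_j\to\bar z$, that $\tau_j:=\Phi(z_j)-\Phi(\bar z)\to0$, and that

$$\tau_j\ge r_jm_j,\qquad\operatorname{dist}(0,\partial\Phi(z_j))\le m_j^{2\theta_*+o(1)}.\tag{24}$$

By (17), we have $r_jm_j=m_j^{2+o(1)}$. So every PLK exponent of $\Phi$ at $\bar z$ is at least $\theta_*$. If $\theta_*>1$, the PLK property fails at $\bar z$. Otherwise concavity would give

$$\psi(\tau_j)\ge\tau_j\psi'(\tau_j)\ge m_j^{2-2\theta_*+o(1)}\to\infty,$$

whereas $\psi(\tau_j)\to0$.

Fix $v=(v_1,v_2)$. Let $\bar p$ be the largest minimizer of $a(p)-v_1p$, and apply Lemma 4.1 with $\nu=v_2$. The point $\bar p$ lies in no $P_j$, because $a'$ is locally constant on these open sets. Hence $W(\bar p,\cdot)=0$. Since $W\ge0$, the function $F^v$ is level-bounded and $\bar x:=(\bar p,\bar q)$ is a global minimizer. It is the only one unless $v_1$ or $v_2$ is among the countably many values that $a'$ or $U$, respectively, takes on a nontrivial interval.

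(i) On $I_j$, the continuous function

$$U+w_j'=U+3m_j\sin(2\pi U/m_j)$$

takes the value $u_j>v_2$ at $q_j$. Where $U=u_j+\frac34m_j$, it takes the value $u_j-\frac94m_j<v_2$. So it equals $v_2$ at some $q_j^*\in I_j$.

Let $p_j$ be the midpoint of the component of $P_j$ on which the value of $a'$ lies in $(v_1,v_1+\rho_j]$. As in Lemma 4.1, $p_j\to\bar p$. For $p$ near $p_j$ we have $W(p,q)=w_j(q)$. Thus $z_j:=(p_j,q_j^*)$ tends to $\bar x$, and

$$\|\nabla F^v(z_j)\|=|a'(p_j)-v_1|\le\rho_j.$$

By (19) and $W\ge0$, we also have $F^v(z_j)-F^v(\bar x)\ge r_jm_j$. In view of (21), the test (24) applies with $\theta_*=\frac{1+\alpha}{4\alpha}$.

(ii) Put $x_j:=(\bar p,q_j)$. The differentiable function $W\ge0$ vanishes at $x_j$, so $\nabla W(x_j)=0$ and

$$\nabla F^v(x_j)=(0,u_j-v_2),\qquad0<u_j-v_2<2m_j.$$

The function $g$ is separable, and its partial derivative in $q$ increases by at least $Km_j\ge2m_j$ across $I_j$. Hence there is $x_j'\in\{\bar p\}\times I_j$ with

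$$y_j:=\nabla g(x_j')=\nabla g(x_j)+\nabla F^v(x_j)=\nabla f^v(x_j).$$

By (6), $(0,x_j'-x_j)\in\partial H^v(x_j,y_j)$, and this vector has norm at most $\delta_j$.

Next put $s_j:=x_j+\lambda y_j$. Then $\operatorname{prox}_{\lambda f^v}(s_j)=x_j$ and $\operatorname{prox}_{\lambda g}(x_j'+\lambda y_j)=x_j'$. Nonexpansiveness and (8) give

$$\operatorname{dist}(0,\partial H^v_\lambda(x_j,s_j))=\|\nabla F^v_\lambda(s_j)\|\le2\delta_j/\lambda.$$

We have $(x_j,y_j,s_j)\to(\bar x,\bar y,\bar s)$. By (6)–(8) and (19), the values of the three functions at these points tend to $F^v(\bar x)$ and are at least $F^v(x_j)\ge F^v(\bar x)+r_jm_j$. Since $\delta_j=m_j^{1/\alpha}$, the test (24) applies with $\theta_*=\frac1{2\alpha}$. □

**Remark 4.1** If $\alpha=1$ or $n=1$, the classical argument gives $F^v$ the exponent $1/2$ at all stationary points, for almost every $v$. In particular, the restriction $n\ge2$ is necessary in Theorem 4.2(i).

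Indeed, $\Psi$ is locally Lipschitz in both cases. For $n=1$ this holds because $Z(\xi)$ and $\xi-Z(\xi)$ are both nondecreasing. By the area formula, for almost every $v$ the map $\Psi$ has an invertible derivative at each $\bar\xi\in\Psi^{-1}(v)$. For $\xi$ near $\bar\xi$, (9) then gives

$$F^v(X(\xi))-F^v(X(\bar\xi))\le D_h(X(\xi),\bar\xi)\le\tfrac12\|\xi-\bar\xi\|^2\le C\|\Psi(\xi)-v\|^2.$$

## 5 The Generic Convergence Rate of Gradient Descent on the DME Function

We consider the method of [21, Algorithm 1], which is also studied in [20], applied to the tilted problem.

> **Algorithm 1: GD** (gradient descent on $F^v_\lambda$)
>
> Choose $\lambda>0$, $0<\gamma<2$ and $s^0\in\mathbb R^n$. For $k=0,1,\dots$, set
> $$x^k=\operatorname{prox}_{\lambda f^v}(s^k),\qquad\tilde x^k=\operatorname{prox}_{\lambda g}(s^k),\qquad s^{k+1}=s^k+\gamma(x^k-\tilde x^k).$$

For $\frac12<\alpha<1$, the exponent $\frac1{2\alpha}$ and the usual PLK argument give the local rate $O(k^{-\alpha/(1-\alpha)})$ for the function values. For $\alpha<\frac12$ that argument is unavailable, by Theorem 4.2. However, Proposition 3.2 shows that small gradients occur only in a few narrow ranges of values. This lets us double the power in the rate, up to an arbitrarily small loss, and remove the restriction on $\alpha$.

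**Theorem 5.1** (Generic convergence rate) *Let Assumption 2.1 hold with $0<\alpha<1$. For almost every $v$, every bounded sequence $\{s^k\}$ generated by GD satisfies $\sum_k\|s^{k+1}-s^k\|<\infty$, and $x^k$ converges to a stationary point $\bar x$ of $F^v$. If $\bar x$ is a local minimizer, then for every $\beta<\frac\alpha{1-\alpha}$,*

$$\|x^k-\bar x\|=O(k^{-\beta}),\qquad F^v(x^k)-F^v(\bar x)=O(k^{-2\beta}).$$

**Theorem 5.2** (Sharpness of the rate) *Let $n=1$ and $0<\alpha<1$. Take $f=4b$ and $g=3b$, with $b$ as in Section 4.2. For almost every $v$, the function $F^v$ has a unique minimizer $\bar x$, and every sequence $\{x^k\}$ generated by GD converges to it. Unless $\{s^k\}$ is eventually constant,*

$$\limsup_{k\to\infty}k^\beta|x^k-\bar x|=\infty\qquad\text{for every }\beta>\tfrac\alpha{1-\alpha}.$$

*Proof of Theorem 5.1* Let $v$ satisfy Propositions 3.1 and 3.2. Put $e^k=\nabla F^v_\lambda(s^k)=(\tilde x^k-x^k)/\lambda$. Since $s^{k+1}=s^k-\gamma\lambda e^k$, Fact 2.1 gives

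$$F^v_\lambda(s^{k+1})\le F^v_\lambda(s^k)-\gamma\lambda(1-\gamma/2)\|e^k\|^2.\tag{25}$$

The run is bounded, so $e^k\to0$. We also have $e^k\in\partial f^v(x^k)-\nabla g(\tilde x^k)$. By (5), (7), (8) and Lemma 3.1, there is a constant $C_1$ such that, with $t_k:=C_1\|e^k\|^{1+\alpha}$,

$$x^k\text{ is }t\text{-stationary for all positive }t\ge t_k,\qquad0\le F^v_\lambda(s^k)-F^v(x^k)\le t_k.\tag{26}$$

For $l\ge1$, let $J_l:=\{k:2^{-l-1}<t_k\le2^{-l}\}$. By (26) and Proposition 3.2, the values $F^v_\lambda(s^k)$ with $k\in J_l$ lie in at most $Cl^2$ intervals of length $C2^{-l}$. By (25), any two of these values differ by at least $c2^{-2l/(1+\alpha)}$. Therefore

$$\#J_l\le Cl^2\,2^{l\frac{1-\alpha}{1+\alpha}},\qquad\sum_{k\in J_l}\|e^k\|\le Cl^2\,2^{-l\kappa}.\tag{27}$$

Only finitely many $t_k$ exceed $\frac12$. Summing over $l$ shows that the run has finite length. The points $x^k$ and $\tilde x^k$ thus have a common limit $\bar x$, and $0\in\partial F^v(\bar x)$ by Fact 2.1.

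Suppose that $\bar x$ is a local minimizer. After discarding finitely many iterates, all $x^k$ lie in the neighborhood given by Proposition 3.1. By (27), the number of indices with $t_k>2^{-l}$ is at most

$$K_l:=\Big\lceil Cl^2\,2^{l\frac{1-\alpha}{1+\alpha}}\Big\rceil.$$

So some $k_l\le K_l$ satisfies $t_{k_l}\le2^{-l}$. For large $l$ and all $k\ge K_l$, relations (25), (26) and Proposition 3.1 give

$$c\|x^k-\bar x\|^2\le F^v(x^k)-F^v(\bar x)\le F^v_\lambda(s^{k_l})-F^v(\bar x)\le C2^{-2\kappa l}.$$

Given a large $k$, take the largest $l$ with $K_l\le k$. Then $k<K_{l+1}$, which implies $2^{-\kappa l}=O(k^{-\beta})$ for every $\beta<\frac\alpha{1-\alpha}$. □

*Proof of Theorem 5.2* Here $F=b$. Since $|A_j\cap[0,1]|=\delta_j/m_j\to0$, the intervals on which $U$ is constant have full measure. The generalized inverse of $U$ is therefore a pure jump function, and its derivative vanishes almost everywhere. Hence, for almost every $v$, the equation $U(\bar x)=v$ has a unique solution, and

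$$|q-\bar x|=o(|U(q)-v|)\qquad\text{as }q\to\bar x.\tag{28}$$

Fix such a $v$ and put $\bar s=\bar x+3\lambda v$. The points $x=\operatorname{prox}_{\lambda f^v}(s)$ and $\tilde x=\operatorname{prox}_{\lambda g}(s)$ are determined by

$$s=x+\lambda(4U(x)-v)=\tilde x+3\lambda U(\tilde x).\tag{29}$$

It follows that $\bar s$ is the only critical point of $F^v_\lambda$. This function is level-bounded, by (29) and $F^v_\lambda(s)\ge F^v(x)$. So (25) shows that every run converges to $\bar s$, and $x^k\to\bar x$.

By (29) and the monotonicity of $U$, both $|U(x)-v|$ and $|U(\tilde x)-v|$ are at most $|s-\bar s|/\lambda$. Thus (28) gives $|x-\tilde x|=o(|s-\bar s|)$. If the run is not eventually constant, it never reaches $\bar s$, and

$$\frac{s^{k+1}-\bar s}{s^k-\bar s}\to1.\tag{30}$$

The run then eventually stays on one side of $\bar s$. Since $U$ is odd, we may assume that this is the right side.

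Apply Lemma 4.1 with $\nu=v$, and consider the intervals

$$S_j:=q_j+3\lambda u_j+[2\lambda m_j,\,3\lambda m_j].$$

They lie to the right of $\bar s$, and by (28) they are within distance $O(m_j)$ of it. Evaluating both expressions in (29) at the endpoints of $I_j$ shows that $x,\tilde x\in I_j$ whenever $s\in S_j$. So a step taken from $S_j$ has length at most $2\delta_j$.

For large $j$, consider the last iterate to the right of $S_j$. Its index tends to infinity with $j$. By (30), the next iterate lies in $S_j$, within $o(m_j)$ of its right endpoint. The run then needs at least $cm_j/\delta_j$ steps to leave $S_j$. Hence there is an index $k_j\ge cm_j^{1-1/\alpha}$ with $x^{k_j}\in I_j$. By (17) and (19),

$$k_j^\beta\,|x^{k_j}-\bar x|\ge m_j^{\,1-\beta\frac{1-\alpha}\alpha+o(1)}.$$

The right side tends to infinity when $\beta>\frac\alpha{1-\alpha}$. □

**Remark 5.1** In Theorem 5.2, the classical DC algorithm [17] is much faster on the same decomposition. Its iterates satisfy $U(x^{k+1})-v=\frac34(U(x^k)-v)$. By (28), they converge linearly for almost every $v$.

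## 6 Conclusions

For DC problems in which $\nabla g$ is locally $\alpha$-Hölder and $n\ge2$, we determined the best PLK exponents that hold at local minimizers for almost every tilt. They are $\frac{1+\alpha}{4\alpha}$ for the objective when $\alpha>\frac13$, and $\frac1{2\alpha}$ for its DME function and the two potentials when $\alpha>\frac12$. Below these thresholds, the PLK property can fail for every tilt. Nevertheless, for every $\alpha\in(0,1)$ and almost every tilt, bounded runs of gradient descent on the DME function converge, and $\frac\alpha{1-\alpha}$ is the sharp power in the rate of convergence to local minimizers.

We have not determined the generic exponents at stationary points that are not local minimizers. We have also left open the boundary cases, $\alpha=\frac13$ for $F^v$ and $\alpha=\frac12$ for $F^v_\lambda$. There Theorem 4.2 excludes every exponent, but it does not decide whether the PLK property holds generically with a function $\psi$ that is not a power.
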